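\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\simplex}{\Delta^{M-1}}
\newcommand{\Reg}{\mathrm{Regret}}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Proof of the Regret Bounds for\\ Online Label Shift Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deployed classifier may face class frequencies that keep changing while the true labels stay hidden. Wu, Guo, Su and Weinberger showed that two re-weighting algorithms, Online Gradient Descent (OGD) and Follow The History (FTH), still compete with the best fixed re-weighting. We give a short, self-contained proof of their guarantees with the original constants. The simplification is in the analysis of FTH, the longest part of the original argument. A re-weighted classifier is unchanged when its weights are \emph{rescaled} or \emph{clipped at zero}. Running averages can therefore be replaced by running sums, and the bound follows from one telescoping inequality and Hoeffding's inequality. The proof also covers iterates that leave the simplex, divides the approximation term by three, and yields expected regret $\mathcal{O}(\ln T/T)$ when there is no approximation error.
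\end{abstract}

\section{Introduction}

The class frequencies that a model meets after deployment are rarely those of its training set. Under \emph{label shift}, these frequencies change while the distribution of features within each class stays the same. A classifier of bird songs, for example, hears a different mixture of species each month, although each species sounds as it did before.

Wu et al.~\cite{wu2021} studied the online form of this problem, in which the frequencies may change at every step and no test label is revealed. Their main result is that the best fixed re-weighting of the model can still be matched. It consists of three theorems: an unbiased estimator of the loss, an expected regret bound for Online Gradient Descent (OGD), and a high-probability regret bound for Follow The History (FTH). The third takes the most work. Its proof moves from noisy averages to noiseless averages, from these to loss minimizers and back, and then estimates how fast the averages change.

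We shorten this route by working with sums. Since the prediction is an $\argmax$, the scale of the weights is irrelevant. FTH thus plays the \emph{sum} of its past estimates, and the loss is $(L/s)$-Lipschitz on weight vectors whose entries add up to at least $s$. One comparison between the estimated sum and the true sum then accounts for both the sampling noise and the learner's one-step delay. No separate stability estimate is needed. The comparison remains valid for negative weights, which FTH does produce and which the original proof does not address.

We prove all three theorems at full strength, under their original numbers. Beyond elementary analysis, the only result we quote is Hoeffding's inequality. For the estimator and for OGD, the known arguments already fit in a few lines. We give them in that form and claim no new idea for them.

\section{Problem Setting}
\label{sec:setting}

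The labels are $1,\ldots,M$ with $M\ge2$. We write $\simplex$ for the probability simplex, $\be_i$ for its vertices, and $\bw^+$ for the coordinatewise positive part of $\bw$. An unmarked norm is Euclidean, so $\simplex$ has diameter $\sqrt2$.

\textbf{Online label shift.} The distributions $Q_0,Q_1,\ldots,Q_T$ share their class-conditionals $Q(\bx\mid y)$ and have label marginals $\bq_0,\ldots,\bq_T\in\simplex$, where $\bq_0$ has positive entries. As in the proofs of \cite{wu2021}, the marginals are arbitrary but fixed, and the samples $(\bx_t,y_t)\sim Q_t$ are independent. The learner sees only $\bx_t$.

For a classifier $f$, the confusion matrix $C_f[i,j]=\mathbb{P}(f(\bx)=j\mid y=i)$ does not depend on $t$. Conditioning on the label shows that the error probability of $f$ under $Q_t$ is $\ell(f;\bq_t)$, where
\begin{equation}
\label{eq:loss}
\ell(f;\bq)=\langle\one-{\sf diag}(C_f),\bq\rangle .
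\end{equation}
We use this formula for all $\bq\in\mathbb{R}^M$. It is linear in $\bq$.

\textbf{Re-weighted classifiers.} The base classifier $f_0$, trained on $Q_0$, predicts the label with the largest entry in a probability vector $P(\bx)$. For any $\bp\in\mathbb{R}^M$ with a positive entry, its re-weighting is
\[
g(\bx;\bp)=\argmax_y\frac{\bp[y]}{\bq_0[y]}P(\bx)[y],
\]
and we abbreviate $\ell(\bp;\bq)=\ell(g(\cdot;\bp);\bq)$. Some label with $\bp[y]>0$ always attains the maximum, and we choose the smallest such label. (Ties are left unspecified in \cite{wu2021}. For positive $P(\bx)$, such as a softmax output, ours is the usual smallest-index rule.) It follows that
\begin{equation}
\label{eq:invariance}
\ell(\bp;\bq)=\ell(\bp^+;\bq)=\ell(\lambda\bp;\bq)\qquad\text{for all }\lambda>0.
\end{equation}
As in \cite{wu2021}, $\nabla_\bp$ is the gradient in all $M$ coordinates. At boundary points of the simplex we only need it to exist relative to the nonnegative orthant.

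\textbf{Regret.} The learner starts at $\bp_1=\bq_0$, which gives $f_0$, and computes $\bp_t$ from $\bx_1,\ldots,\bx_{t-1}$. Put
\[
\bS_t=\bq_1+\cdots+\bq_t,\qquad V(\bw)=\inf_{\bp\in\simplex}\ell(\bp;\bw).
\]
By linearity, $V(\bS_T)$ is the total loss of the best fixed re-weighting. The quantity to be bounded is
\[
\Reg=\frac1T\Big(\sum_{t=1}^T\ell(\bp_t;\bq_t)-V(\bS_T)\Big).
\]

\section{Reduction to Online Learning}
\label{sec:reduction}

Both algorithms replace the unknown $\bq_t$ by the confusion-matrix estimate of Lipton et al.~\cite{lipton2018}, computed from a single sample. Throughout, $C=C_{f_0}$ is assumed invertible, and
\[
\bv_i=(C^\top)^{-1}\be_i,\qquad \hat\bq_t=\bv_{f_0(\bx_t)},\qquad \hat\bS_t=\hat\bq_1+\cdots+\hat\bq_t .
\]
Estimating gradients requires that they exist.

\begin{assumption}[Differentiability]
\label{as:diff}
The vector $\one-{\sf diag}(C_f)$ is differentiable in the parameters of $f$, with Jacobian $J_f$.
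\end{assumption}

\begin{theorem}[Unbiased estimation \cite{wu2021}]
\label{thm:reduction}
We have $\E[\hat\bq_t]=\bq_t$. Every fixed classifier $f$ satisfies $\E[\ell(f;\hat\bq_t)]=\ell(f;\bq_t)$ and, under Assumption~\ref{as:diff}, $\E[J_f^\top\hat\bq_t]=\nabla_f\ell(f;\bq_t)$.
\end{theorem}

The proofs of this and the later statements are in Appendix~\ref{sec:proofs}.

\textbf{Signed estimates.} Since $C\one=\one$, we have $\langle\one,\bv_i\rangle=\langle C^{-1}\one,\be_i\rangle=1$. The entries of $\hat\bS_t$ therefore add up to $t$, as do those of $\bS_t$. They can be negative. With two classes, each recognized with probability $3/4$, the two possible estimates are $(3/2,-1/2)$ and $(-1/2,3/2)$.

\section{Regret of the Adaptation Algorithms}
\label{sec:algorithms}

We now state the two regret bounds, each after the assumptions it uses.

\subsection{Algorithm 1: Online Gradient Descent}

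OGD takes a step against the estimated gradient and projects the result onto the simplex:
\[
\bp_{t+1}={\sf Proj}_{\simplex}\big(\bp_t-\eta\nabla_\bp\ell(\bp_t;\hat\bq_t)\big).
\]

\begin{assumption}[Convexity]
\label{as:convex}
Each function $\ell(\cdot;\bq)$ with $\bq\in\simplex$ is convex on $\simplex$.
\end{assumption}

\begin{assumption}[Bounded gradient estimates]
\label{as:ogd}
$G=\max_i\sup_{\bp\in\simplex}\|\nabla_\bp\ell(\bp;\bv_i)\|<\infty$.
\end{assumption}

\begin{theorem}[Regret of OGD \cite{wu2021}]
\label{thm:ogd}
Under Assumptions~\ref{as:diff}--\ref{as:ogd}, OGD with $\eta=G^{-1}\sqrt{2/T}$ has $\E[\Reg]\le G\sqrt{2/T}$.
\end{theorem}

\subsection{Algorithm 2: Follow The History}

FTH plays the average $\bp_{t+1}=\hat\bS_t/t$, without projection. Its analysis uses a gradient bound but no convexity.

\begin{assumption}[Bounded gradients]
\label{as:fth}
The gradient $\nabla_\bp\ell(\bp;\bq)$ exists for $\bp,\bq\in\simplex$, and $L=\sup_{\bp,\bq\in\simplex}\|\nabla_\bp\ell(\bp;\bq)\|<\infty$.
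\end{assumption}

The invariance \eqref{eq:invariance} carries this bound from the simplex to signed, unnormalized weights.

\begin{lemma}
\label{lem:scale}
Under Assumption~\ref{as:fth}, let $\bq\in\simplex$ and let $\bw,\bw'\in\mathbb{R}^M$ each have coordinate sum at least $s>0$. Then
\[
|\ell(\bw;\bq)-\ell(\bw';\bq)|\le\frac Ls\,\|\bw-\bw'\| .
\]
\end{lemma}

In particular, $\ell(\cdot;\bq)$ attains its minimum on $\simplex$. Let $\delta(\bq)$ be the distance from $\bq$ to the nearest minimizer. The \emph{symmetric optimality} assumption of \cite{wu2021} is a uniform bound on this distance.

\begin{theorem}[Regret of FTH]
\label{thm:fth}
Let $c=2\max_i\|\bv_i\|_\infty$. Under Assumption~\ref{as:fth}, outside an event of probability at most $2MT^{-7}$, FTH has
\[
\Reg\le 2L\frac{\ln T}{T}+4Lc\sqrt{\frac{M\ln T}{T}}+\frac LT\sum_{t=1}^{T-1}\delta(\bS_t/t).
\]
\end{theorem}

For $\delta\equiv0$ this is Theorem~3 of \cite{wu2021}.\footnote{The printed statement omits the factor $1/T$ on the comparator's loss. We prove the intended version, which is stronger because losses are nonnegative.} It also implies the general version in their appendix, where the last term has coefficient $3L$ in place of $L$.

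\textbf{The main inequality.} When $\delta\equiv0$, we have $\ell(\bS_t;\bS_t)=V(\bS_t)$. The deterministic part of the proof is then the following line, valid for $t\ge2$:
\begin{equation}
\label{eq:idea}
\ell(\bp_t;\bq_t)-\frac{L\|\hat\bS_{t-1}-\bS_t\|}{t-1}
\;\le\;\ell(\bS_t;\bq_t)
\;=\;\ell(\bS_t;\bS_t)-\ell(\bS_t;\bS_{t-1})
\;\le\; V(\bS_t)-V(\bS_{t-1}).
\end{equation}
The right side telescopes, and Hoeffding's inequality bounds the norm on the left.

\textbf{Comparison with the original proof.} The proof in \cite{wu2021} makes five Lipschitz comparisons per round, of which two remain when $\delta\equiv0$. It also quotes the Follow The Leader lemma \cite[Lemma~2.1]{shalev2012} and bounds the distance between consecutive averages. Ours makes two comparisons, of which one remains when $\delta\equiv0$. The quoted lemma is replaced by the last two steps of \eqref{eq:idea}, and the bound on consecutive averages disappears. Lemma~\ref{lem:scale} is not an added cost: the original proof applies a Lipschitz bound at $\bp_t$, which may lie outside $\simplex$, and so it tacitly uses the case $s=1$.

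\textbf{A faster rate in expectation.} The same line can be written with the estimates in place of the true marginals. This gives a further bound, which is not needed for the theorems above.

\begin{theorem}[Expected regret of FTH]
\label{thm:fast}
Let $\kappa=\max_i\|\bv_i\|_1$. Under Assumption~\ref{as:fth} with $\delta\equiv0$, FTH has $\E[\Reg]\le L\kappa^2(\sqrt2+2\ln T)/T$.
\end{theorem}

\section{Related Work}

The setting, the algorithms and the bounds of Theorems~\ref{thm:reduction}--\ref{thm:fth}, apart from the improved coefficient, are due to Wu et al.~\cite{wu2021}. We also keep their use of Hoeffding's inequality with a union bound. The estimator comes from Lipton et al.~\cite{lipton2018}. The OGD argument is that of Zinkevich~\cite{zinkevich2003}, in the form for unbiased gradients used by Flaxman et al.~\cite{flaxman2005}. Later work on online label shift treats dynamic regret \cite{bai2022,baby2023} and feature updates \cite{wu2024}. Baby et al.~\cite{baby2023} keep their weights in the domain of the Lipschitz assumption by adding a projection, whereas Lemma~\ref{lem:scale} leaves the algorithm as it is.

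Playing a best response to an estimate of past class frequencies is a much older idea. Samuel~\cite{samuel1963} analyzed it for two classes in the sequential compound decision problem, and Van Ryzin~\cite{vanryzin1966} treated finitely many classes. The telescoping in \eqref{eq:idea} is the be-the-leader argument of Hannan~\cite{hannan1957} and Kalai and Vempala~\cite{kalai2005}, who also regard the leader as a function of a cumulative sum. Extending a proper loss to unnormalized weights by homogeneity is standard in the theory of scoring rules \cite{hendrickson1971,dawid2012}. Our contribution is to use the classifier's own invariance, under clipping as well as scaling, to treat noise, delay and negative weights in one step.

When outcomes are observed, logarithmic cumulative regret for Follow The Leader is known under several regularity conditions \cite{merhav1993,huang2017,luo2024}. The closest short proof is that of Luo et al.~\cite{luo2024} for Lipschitz proper losses. It corresponds to the noiseless case with $\delta\equiv0$ and goes through the distance between consecutive averages. The proof of Theorem~\ref{thm:fast} applies be-the-leader to outcomes outside the simplex, a device that also appears in Frongillo et al.~\cite{frongillo2026}.

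\section{Conclusion}

We reproved the guarantees of Wu et al.\ with their assumptions, constants and failure probability. For FTH, passing from averages to sums reduces the deterministic analysis to one inequality per round and justifies the use of unprojected estimates. Theorem~\ref{thm:fast} shows that, when $\delta\equiv0$, the square-root term is absent from the expected regret. A natural next question is how this faster rate degrades when the confusion matrix is estimated from a finite hold-out set.

\appendix
\section{Proofs in Sections \ref{sec:reduction} and \ref{sec:algorithms}}
\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Conditioning on $y_t$ gives $\E[\be_{f_0(\bx_t)}]=C^\top\bq_t$, so $\E[\hat\bq_t]=\bq_t$. The other claims follow because $\ell(f;\bq)$ and $\nabla_f\ell(f;\bq)=J_f^\top\bq$ are linear in $\bq$, by \eqref{eq:loss}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ogd}]
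Fix $\bu\in\simplex$. Projection onto $\simplex$ does not increase the distance to $\bu$, so
\[
\|\bp_{t+1}-\bu\|^2\le\|\bp_t-\bu\|^2-2\eta\langle\nabla_\bp\ell(\bp_t;\hat\bq_t),\bp_t-\bu\rangle+\eta^2G^2 .
\]
The inner product is linear in $\hat\bq_t$, which is independent of $\bp_t$. Its expectation is therefore unchanged when $\hat\bq_t$ is replaced by $\bq_t$, and by convexity it is at least $\E[\ell(\bp_t;\bq_t)]-\ell(\bu;\bq_t)$. Take expectations, sum over $t$, and use $\|\bp_1-\bu\|^2\le2$. As $\bu$ is arbitrary, $\E[\Reg]\le 1/(\eta T)+\eta G^2/2=G\sqrt{2/T}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
Any point $\bz$ on the segment between $\bw^+$ and $(\bw')^+$ is nonnegative and has coordinate sum $\lambda\ge s$. By \eqref{eq:invariance}, the gradient there is $\lambda^{-1}(\nabla_\bp\ell)(\bz/\lambda;\bq)$, which has norm at most $L/s$. The mean value theorem now gives the claim, since passing to positive parts preserves the losses and does not increase distances.
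\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fth}]
The claim is vacuous for $T=1$, so let $T\ge2$. Write $\delta_t=\delta(\bS_t/t)$, and let $\bu_t\in\simplex$ be a minimizer of $\ell(\cdot;\bS_t)$ at distance $\delta_t$ from $\bS_t/t$. For $t\ge2$, the invariance \eqref{eq:invariance} and Lemma~\ref{lem:scale}, with $s=t-1$ and $s=1$ respectively, give
\begin{align*}
\ell(\bp_t;\bq_t)=\ell(\hat\bS_{t-1};\bq_t)&\le\ell(\bS_t;\bq_t)+\frac{L}{t-1}\|\hat\bS_{t-1}-\bS_t\|,\\
\ell(\bS_t;\bq_t)-L\delta_t&\le\ell(\bu_t;\bq_t)=V(\bS_t)-\ell(\bu_t;\bS_{t-1})\le V(\bS_t)-V(\bS_{t-1}).
\end{align*}
In the first round, $\ell(\bp_1;\bq_1)\le V(\bS_1)+\sqrt2L$. Summing over all rounds and using $\|\bS_t-\bS_{t-1}\|\le1$, we obtain
\begin{equation}
\label{eq:pathwise}
T\cdot\Reg\le L\Big(\sqrt2+\sum_{n=1}^{T-1}\frac{1+\|\hat\bS_n-\bS_n\|}{n}+\sum_{t=2}^T\delta_t\Big).
\end{equation}

Hoeffding's inequality \cite{hoeffding1963} states that a sum of $n$ independent variables with values in $[-c/2,c/2]$ deviates from its mean by $a>0$ or more with probability at most $2\exp(-2a^2/(nc^2))$. Each coordinate of $\hat\bS_n$ is such a sum, and $\E[\hat\bS_n]=\bS_n$. For $a=2c\sqrt{n\ln T}$ the probability is at most $2T^{-8}$. So outside an event of probability at most $2MT^{-7}$,
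\[
\|\hat\bS_n-\bS_n\|\le b\sqrt n\quad\text{for all }n<T,\qquad\text{where } b=2c\sqrt{M\ln T}.
\]
Insert this in \eqref{eq:pathwise}. Since $\sum_{n<T}\frac1n\le\sum_{n<T}\frac2{n+1}\le2\ln T$, $\sum_{n<T}n^{-1/2}\le2\sqrt T-1$ and $\delta_T\le\sqrt2$,
\[
T\cdot\Reg\le L\Big(2\ln T+2b\sqrt T+\sum_{t=1}^{T-1}\delta_t+(2\sqrt2-b)\Big).
\]
Finally, $\be_1=\sum_iC[1,i]\,\bv_i$ is a convex combination of the $\bv_i$, so $c\ge2$ and $b\ge4\sqrt{2\ln2}>2\sqrt2$. Drop the last bracket and divide by $T$.
\end{proof}

\section{Proof of the Faster Rate}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Let $\bw=\bw^+-\bw^-$ have a positive entry. The classifier $g(\cdot;\bw)$ is the re-weighting by $\bw^+/\|\bw^+\|_1\in\simplex$. It minimizes $\ell(\cdot;\bw^+)$ over re-weightings, because $\delta\equiv0$. It also maximizes $\ell(\cdot;\bw^-)$, because it never predicts a label of negative weight. Hence $\ell(\bw;\bw)=V(\bw)$ for signed $\bw$ as well.

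Apply Lemma~\ref{lem:scale} with $\bq=\be_i$ for each $i$, and use linearity and $\|\hat\bq_t\|\le\|\hat\bq_t\|_1\le\kappa$. As in \eqref{eq:idea}, for $t\ge2$ this gives
\[
\ell(\bp_t;\hat\bq_t)-\frac{L\kappa^2}{t-1}\le\ell(\hat\bS_t;\hat\bq_t)\le V(\hat\bS_t)-V(\hat\bS_{t-1}).
\]
Similarly, $\ell(\bp_1;\hat\bq_1)\le V(\hat\bS_1)+\sqrt2L\kappa$. Since $\kappa\ge1$, summing shows that for every fixed $\bu\in\simplex$,
\[
\sum_{t=1}^T\ell(\bp_t;\hat\bq_t)\le\ell(\bu;\hat\bS_T)+L\kappa^2(\sqrt2+2\ln T).
\]
As $\hat\bq_t$ is independent of $\bp_t$, taking expectations replaces each $\hat\bq_t$ in the second argument by $\bq_t$. Minimizing over $\bu$ and dividing by $T$ completes the proof.
\end{proof}

\end{document}
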